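# The quality of local optima in exponential neighborhoods for the metric Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deĭneko and Woeginger have catalogued exponential neighborhoods that can be searched in polynomial time with respect to the TSP. We ask how long a tour can be once such a neighborhood no longer improves it. Throughout, the distances are symmetric and obey the triangle inequality. For every fixed $k$, it is known that a $k$-optimal tour on $n$ cities may exceed the optimum by a factor $n^{\Omega(1)}$.

We show that for the neighborhood of twisted sequences the worst-case factor is polylogarithmic: it lies between $\Omega(\log n/\log\log n)$ and $O(\log^2 n)$. The upper bound already holds for a subneighborhood that can be searched in $O(n^4)$ time. For the pyramidal neighborhood of Carlier and Villon, which can be searched in $O(n^3)$ time, we prove the same lower bound and the upper bound $2^{O(\sqrt{\log n\log\log n})}$. Thus, in the worst case, both neighborhoods are asymptotically better than $k$-OPT for every fixed $k$.

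**Key words.** neighborhood – local search – local optimum – metric Travelling Salesman Problem – twisted sequence – pyramidal tour – worst-case ratio

## 1. Introduction

This paper concerns local search for the *metric* Travelling Salesman Problem (TSP). An instance consists of $n\ge3$ cities and a symmetric, non-negative distance matrix $C=(c(i,j))$ that has a zero diagonal and satisfies the triangle inequality. A permutation $\pi\in S_n$ is called a *tour*, and its length is

$$\mathrm{TSP}(C,\pi)=\sum_{i=1}^{n-1}c(\pi(i),\pi(i+1))+c(\pi(n),\pi(1)).$$

We write $\mathrm{opt}$ for the length of a shortest tour, and we assume $\mathrm{opt}>0$.

**Neighborhoods.** We use the model of Deĭneko and Woeginger [8]. A *neighborhood* $\mathcal N$ specifies a set $\mathcal N_n\subseteq S_n$ for every $n$, and the neighbors of a tour $\pi$ form the set $\mathcal N(\pi)=\{\pi\circ\phi\mid\phi\in\mathcal N_n\}$. In particular, the permitted rearrangements do not depend on the distances. To *search* the neighborhood means to find a shortest tour in $\mathcal N(\pi)$.

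**Local optima.** A tour is a *local optimum* if it has no shorter neighbor. The *ratio* $\rho_n(\mathcal N)$ is the supremum of $\mathrm{TSP}(C,\pi)/\mathrm{opt}$ over all metric instances with $n$ cities and all their local optima $\pi$. It measures what local search guarantees when nothing is known about the starting tour.

**Comparison of neighborhoods.** The neighborhoods in [8] are compared by size and by search time, and the problem of measuring their quality is explicitly set aside. There is one exception. Carlier and Villon [5] had observed that their neighborhood PYRAMID-CV competes well with $k$-OPT in experiments, and Theorem 5 of [8] supports this by showing that it contains about three quarters of 3-OPT.

That comparison counts only the moves that change three edges, whereas an exponential neighborhood consists almost entirely of moves that change many edges. We ask what these large moves achieve. *Do they give better local optima than moves of any bounded size?*

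For two of the neighborhoods in [8], PYRAMID-CV and TWISTED, the answer is yes. The following table gives the bounds. The first three rows are known (see Sect. 2), and the ratios in the other rows are proved here. FOLD is a new subneighborhood of TWISTED.

| Neighborhood | Search time | Lower bound on $\rho_n$ | Upper bound on $\rho_n$ |
|---|---|---|---|
| 2-OPT | $O(n^2)$ | $\Omega(n^{1/2})$ | $O(n^{1/2})$ |
| 3-OPT | $O(n^3)$ | $\Omega(n^{1/3})$ | $O(n^{1/3})$ |
| $k$-OPT, fixed $k\ge4$ | $O(n^k)$ | $\Omega(n^{2/(3k-3)})$ | $O(n^{1/k})$ |
| ASSIGN | $O(n^3)$ | $n/4$, if $4$ divides $n$ | $n/2$ |
| PYRAMID-CV | $O(n^3)$ | $\Omega(\log n/\log\log n)$ | $2^{O(\sqrt{\log n\log\log n})}$ |
| FOLD | $O(n^4)$ | $\Omega(\log n/\log\log n)$ | $O(\log^2n)$ |
| TWISTED | $O(n^7)$ | $\Omega(\log n/\log\log n)$ | $O(\log^2n)$ |

Two caveats are in order. First, the bounds in the last three rows do not match, and our constants are large. Secondly, the results are statements about local optima. They do not compete with constructive methods such as the $3/2$-approximation of Christofides [7].

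**Organization of the paper.** Section 2 reviews earlier work, and Sect. 3 fixes notation. Section 4 states the upper bounds, which are proved in Appendix A. Section 5 states the lower bounds, which are proved in Appendix B, and poses open problems. Section 6 contains a short discussion.

## 2. Some known results on local optima for the TSP

Without an assumption on the distances nothing can be guaranteed. Papadimitriou and Steiglitz [15] show that, unless $P=NP$, local search with polynomial time per iteration may end arbitrarily far from the optimum.

For metric instances, Chandra, Karloff and Tovey [6] prove that the ratio of 2-OPT is $O(\sqrt n)$ and that the ratio of $k$-OPT is $\Omega(n^{1/(2k)})$. Hougardy, Zaiser and Zhong [13] obtain the tight bound $\sqrt{n/2}$ for 2-OPT. Zhong [17] proves the bounds for $k\ge3$ in the table. He also shows that $n^{1/k}$ is the true order for $k=3,4,6$, and he derives the upper bound $O(n^{1/3})$ for the heuristic of Lin and Kernighan [14]. In the Euclidean plane the ratio of $k$-OPT is $\Theta(\log n/\log\log n)$ for every fixed $k\ge2$ (Brodowsky, Hougardy and Zhong [4]).

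Theoretical work on exponential neighborhoods has concentrated on size and search time; see [8], Gutin and Yeo [12], and the survey by Ahuja, Ergun, Orlin and Punnen [1]. To our knowledge, no neighborhood in the above model that can be searched in polynomial time was previously known to have ratio $n^{o(1)}$ on general metric instances.

## 3. Basic definitions

We write $\log$ for the binary logarithm, $\sigma^-$ for the reverse of a sequence $\sigma$, and $\star$ for concatenation.

To form a *twisted sequence* (Aurenhammer [3]), take a family of intervals of $\{1,\dots,n\}$ in which any two members are nested or disjoint. Start from $\langle1,\dots,n\rangle$ and, for every interval in the family, reverse the block formed by its cities. The neighborhood TWISTED consists of all these sequences. It can be searched in $O(n^7)$ time [8, Theorem 6]. The reverse of a twisted sequence is twisted, and the maximal proper intervals in the family are disjoint. This gives the following recursive description.

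**(T)** A sequence on an interval of at least two cities is twisted if and only if it has the form $\sigma\star\tau$ or $\tau\star\sigma$, where $\sigma$ and $\tau$ are twisted sequences on two non-empty complementary subintervals.

A permutation is *pyramidal* if it first increases and then decreases. The neighbors of $\pi$ in PYRAMID-CV are the tours $\pi'\circ\psi$, where $\pi'$ is a cyclic shift of $\pi$ and $\psi$ is pyramidal. Each of the $n$ shifts can be searched in $O(n^2)$ time [5,8]. The neighborhood ASSIGN of Sarvanov and Doroshko [16] consists of the permutations that fix all odd positions.

When we analyze a tour, we renumber the cities so that it becomes the identity. For $1\le t\le n-1$, *edge* $t$ has *tail* $t$, *head* $t+1$, and length $d_t=c(t,t+1)$. Every distance is at most $\mathrm{opt}/2$. Hence the closing edge $(n,1)$ contributes at most $\mathrm{opt}/2$, and every tour has length at most $n\cdot\mathrm{opt}/2$.

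Finally, place the cities on a circle of circumference $\mathrm{opt}$, in the order and at the spacing of a shortest tour. Cut the circle into $\lceil\mathrm{opt}/\delta\rceil$ half-open arcs of length $\delta$, the last one possibly shorter. The cities on a non-empty arc form a *$\delta$-cluster*. Any two cities in a $\delta$-cluster are at distance at most $\delta$. Clustering along a shortest tour and grouping edges by length are also the first steps in the analysis of $k$-OPT; see [6,17].

## 4. Exponential neighborhoods: upper bounds

### 4.1. Neighborhoods that are based on twisted sequences

We need only twisted sequences of a simple shape. Given

$$1\le g_1<h_1<g_2<h_2<\dots<g_k<h_k\le n-1,$$

the corresponding *fold* is the twisted sequence defined by the intervals

$$[g_i+1,\,h_i]\quad\text{and}\quad[h_i+1,\,h_k+1],\qquad i=1,\dots,k.$$

For $k=1$ this is a 2-OPT move. The neighborhood FOLD consists of the identity, all folds $\phi$, and their mirror images $i\mapsto n+1-\phi(n+1-i)$. It is contained in TWISTED.

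**Theorem 1.** *The neighborhood* FOLD *contains $\Omega(2^{n/2})$ permutations. For symmetric distance matrices it can be searched in $O(n^4)$ time.* □

Our main result says that a long tour can always be shortened substantially by a fold or its mirror image.

**Theorem 2.** *There is a constant $\gamma$ with the following property. Let $\pi$ be a tour in a metric instance, and suppose that no tour in* FOLD$(\pi)$ *is shorter than $\pi$ by more than $\eta\ge0$. Then*

$$\mathrm{TSP}(C,\pi)\le\gamma\log^2n\cdot(\mathrm{opt}+n\eta).$$

*In particular,* FOLD *and* TWISTED *have ratio $O(\log^2n)$.* □

In the proof, a fold is viewed as the journey of a token through the metric space. The token earns the lengths of the edges that it removes, and it must remove them in tour order. In a local optimum no token can earn much more than the distance it has moved. We show that a long tour would nevertheless force large earnings.

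Several ingredients have precedents. Moving tokens along ordered edges is the standard way to prove the theorem of Graham and Kleitman [11] on increasing trails. Summing logarithms of volume ratios over all scales is an idea of Fakcharoenphol, Rao and Talwar [9]. A logarithmic loss like the one we incur by repeatedly halving the edge order is familiar from extremal problems on edge-ordered graphs [10].

Theorem 2 also bounds the time needed to reach the guarantee. While the current length $L$ exceeds $2\gamma\log^2n\cdot\mathrm{opt}$, the best neighbor saves at least $L/(2\gamma n\log^2n)$. Since initially $L\le n\cdot\mathrm{opt}/2$, we obtain the following.

**Corollary 1.** *On a metric instance and from any starting tour, local search that always moves to a best neighbor in* FOLD *(or in* TWISTED*) reaches a tour of length $O(\log^2n)\cdot\mathrm{opt}$ within $O(n\log^3n)$ iterations.* □

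### 4.2. Neighborhoods that are based on pyramidal tours

In a pyramidal move the token can use edges in only one direction, and the proof of Theorem 2 does not apply. Instead we count journeys, in the spirit of the Moore bound for graphs of large girth [2]. Two efficient journeys that have the same ends and separate at a long edge yield an improving move.

**Theorem 3.** *On metric instances,* PYRAMID-CV *has ratio at most $2^{O(\sqrt{\log n\log\log n})}$.* □

This bound is $n^{o(1)}$. Hence, for every fixed $k$ and all sufficiently large $n$, the ratio of PYRAMID-CV is smaller than the ratio of $k$-OPT. Yet searching PYRAMID-CV takes only cubic time, like the enumeration of 3-OPT.

## 5. Exponential neighborhoods: lower bounds

Size alone does not explain the results of Sect. 4. The neighborhood ASSIGN is far larger than TWISTED, but its ratio is within a factor of two of the trivial bound.

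**Proposition 1.** *If $4$ divides $n$, then $\rho_n(\mathrm{ASSIGN})\ge n/4$.* □

For the other three neighborhoods we rule out a constant ratio.

**Theorem 4.** *For every sufficiently large $n$, there is a metric instance with $n$ cities and a tour of length $\Omega(\log n/\log\log n)\cdot\mathrm{opt}$ that is a local optimum for* TWISTED, FOLD *and* PYRAMID-CV *simultaneously.* □

The instance consists of layers whose edge lengths grow geometrically, as in the Euclidean examples of [4,6]. Those examples only have to withstand moves of bounded size. Here we must also prevent a single large move from merging two layers over a long stretch. We do so by letting the tour run through all layers in the same direction around a circle.

Theorems 2 and 4 together show that the ratio of TWISTED is $(\log n)^{\Theta(1)}$. They leave the following questions.

**Open Problem 1.** *Is the ratio of* TWISTED *$O(\log n)$? Is the ratio of* PYRAMID-CV *polylogarithmic?*

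**Open Problem 2.** *Is there a neighborhood, independent of the distances, that can be searched in polynomial time and has constant ratio on metric instances?*

## 6. Discussion

We have compared exponential neighborhoods by the worst-case length of their local optima on metric instances. This measure ranks them quite differently from size. The factorially large neighborhood ASSIGN has linear ratio, whereas the much smaller neighborhoods PYRAMID-CV and TWISTED asymptotically beat $k$-OPT for every fixed $k$.

These are asymptotic worst-case statements. They agree with the experiments reported in [5,8], but they do not predict the behavior on instances of practical size. It would be interesting to test FOLD experimentally and to reduce its search time.

## A. Appendix: Proofs of the upper bounds

**Proof of Theorem 1.** We first compute the saving of a fold. Let $P_0,\dots,P_k$ be the blocks on the cities

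$$[1,h_1],\ [h_1+1,h_2],\ \dots,\ [h_{k-1}+1,h_k],\ \{h_k+1\}$$

after the intervals $[g_i+1,h_i]$ have been reversed. Every block begins with its smallest city. For $1\le i\le k$, the block $P_{i-1}$ ends with $g_i+1$, and it uses the edge $(g_i,h_i)$ in place of $(g_i,g_i+1)$. The remaining reversals produce

$$P_0\star P_2\star P_4\star\cdots\star P_3^-\star P_1^-\star\langle h_k+2,\dots,n\rangle .$$

Put $s(g,h)=d_g+d_h-c(g,h)$ and

$$V=\sum_{i=1}^k s(g_i,h_i)-\sum_{i=1}^{k-1}c(g_i+1,h_{i+1}+1).\tag{1}$$

Reading city $n+1$ as city $1$, the fold is shorter than the identity by exactly

$$V-c(g_k+1,h_k+1)-c(h_1+1,h_k+2)+c(h_k+1,h_k+2).\tag{2}$$

Fix $h_1$. Let $f(g,h)$ be the largest value of $V$ over all folds with this $h_1$ and with last pair $(g,h)$, or $-\infty$ if there is none. Then $f(g,h_1)=s(g,h_1)$ for $g<h_1$. For $h_1<g'<h'$ we have

$$f(g',h')=s(g',h')+\max_{g<g'}\{F(g,g')-c(g+1,h'+1)\},\qquad F(g,g')=\max_{g<h<g'}f(g,h).$$

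These values can be computed in order of increasing $g'$ in $O(n^3)$ time. The other terms in (2) depend only on $h_1$ and the last pair. Trying every $h_1$, and repeating the computation for the mirror images, takes $O(n^4)$ time.

For the size, take $h_k=n-1$, let $\{h_1,\dots,h_{k-1}\}$ be any set of even numbers in $[2,n-3]$, and put $g_i=h_i-1$. Two cities $t,t+1<n$ lie on different sides of city $n$ in the fold exactly when $t$ belongs to this set. Hence these $\Omega(2^{n/2})$ folds are distinct. □

**Proof of Theorem 2.** Let $\lambda=\lceil\log n\rceil$, and consider the *scales* $\ell=\mathrm{opt}/2^i$ for $i=1,\dots,\lambda$. Edge $t$ is an *$\ell$-edge* if $\ell\le d_t<2\ell$. An edge that belongs to no scale is shorter than $\mathrm{opt}/n$. These edges and the closing edge therefore have total length at most $2\,\mathrm{opt}$.

*Step 1: Weights.* For a scale $\ell$ and cities $z,q$, define

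$$Z_\ell(z)=\sum_q e^{-c(z,q)/\ell},\qquad w_z(q)=\frac{e^{-c(z,q)/\ell}}{Z_\ell(z)},\qquad R_\ell(z)=\sum_q w_z(q)\frac{c(z,q)}{\ell}.$$

Then $w_z$ is a probability distribution on the cities, and the triangle inequality gives

$$w_{z'}(q)\ge e^{-2c(z,z')/\ell}\,w_z(q).\tag{3}$$

By Jensen's inequality,

$$e^{R_\ell(z)/2}\le\sum_q w_z(q)\,e^{c(z,q)/(2\ell)}=\frac{Z_{2\ell}(z)}{Z_\ell(z)}.$$

All values of $Z$ lie in $[1,n]$. Taking logarithms and summing over the scales thus yields $\sum_\ell R_\ell(z)\le2\ln n$ for every city $z$.

For a point $\theta$ on the circle of Sect. 3, let $x(\theta)$ be the city nearest to $\theta$ along the circle, with ties broken by the smallest number. Put $I_\ell=\int R_\ell(x(\theta))\,d\theta$. Then

$$\sum_\ell I_\ell\le2\ln n\cdot\mathrm{opt}.\tag{4}$$

Now fix a scale $\ell$ and consider the $\delta$-clusters for $\delta=\ell/16$. All arcs have length exactly $\delta$, and the number of clusters is $N\le\min\{n,\,16\,\mathrm{opt}/\ell\}$. For a cluster $A$, choose $\theta$ on its arc so that $R_\ell(x(\theta))$ is smallest, and call $z_A=x(\theta)$ the *center* of $A$. Since the arc contains a city, $z_A$ is within distance $2\delta$ of every city in $A$. The choice of the centers gives

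$$\ell\sum_A R_\ell(z_A)\le16\,I_\ell.\tag{5}$$

*Step 2: Chains.* A *link* is a pair $g<h$ of $\ell$-edges whose tails lie in the same cluster. Every link satisfies

$$s(g,h)\ge d_g+d_h-\delta,\qquad c(g+1,h+1)\le d_g+d_h+\delta\le4\ell+\delta.\tag{6}$$

A *chain* is a sequence of links $(g_1,h_1),\dots,(g_k,h_k)$ with $h_i<g_{i+1}$. With $V$ as in (1), its *value from city $q$ to city $z$* is

$$V-c(q,h_1+1)-c(g_k+1,z).$$

The empty chain has value $-c(q,z)$. For $0\le t\le n-1$, let $G_t(q,z)$ be the largest value from $q$ to $z$ of a chain that uses only edges numbered at most $t$. We use four properties.

- **(a)** $G_t(q,z)$ is non-decreasing in $t$, and $G_0(q,z)=-c(q,z)$.
- **(b)** $|G_t(q,z)-G_t(q,z')|\le c(z,z')$.
- **(c)** If $(g,h)$ is a link with $t<g<h\le t'$, then $G_{t'}(q,g+1)\ge G_t(q,h+1)+s(g,h)$.
- **(d)** $G_t(q,z)\le c(q,z)+9\ell+\eta$.

Properties (a) and (b) are immediate, and (c) follows by appending the link to a best chain. For (d), a non-empty chain defines a fold, whose saving (2) is at most $\eta$. Therefore

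$$\begin{aligned}V&\le\eta+c(g_k+1,h_k+1)+c(h_1+1,h_k+1)\\&\le\eta+2c(g_k+1,h_k+1)+c(h_1+1,g_k+1)\\&\le\eta+9\ell+c(h_1+1,q)+c(q,z)+c(z,g_k+1).\end{aligned}$$

This proves (d).

Define the *potential* of a cluster $A$ by

$$\psi_t(A)=\sum_q w_{z_A}(q)\,G_t(q,z_A).$$

It is non-decreasing in $t$. By (a), (d) and (5), the total increase of all potentials is

$$\sum_A\bigl(\psi_{n-1}(A)-\psi_0(A)\bigr)\le\sum_A\bigl(2\ell R_\ell(z_A)+9\ell+\eta\bigr)\le U_\ell,\tag{7}$$

where $U_\ell=32I_\ell+144\,\mathrm{opt}+n\eta$.

*Step 3: Stars raise the potential.* A *tail star* consists of three $\ell$-edges whose tails lie in one cluster. A *head star* is defined in the same way for heads. A *window* is a set of consecutive edges.

Let $t_1<t_2<t_3$ be a tail star in the window $\{t+1,\dots,t'\}$, and let $y_i=t_i+1$ be its heads. For every city $q$, properties (b) and (c) together with (6) give

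$$\begin{aligned}G_{t'}(q,y_1)&\ge G_t(q,y_2)+d_{t_1}+d_{t_2}-\delta,\\G_{t'}(q,y_2)&\ge G_t(q,y_3)+d_{t_2}+d_{t_3}-\delta,\\G_t(q,y_3)&\ge G_t(q,y_1)-d_{t_1}-d_{t_3}-\delta.\end{aligned}$$

Write $\Delta_q(z)=G_{t'}(q,z)-G_t(q,z)\ge0$. Adding the three inequalities yields

$$\Delta_q(y_1)+\Delta_q(y_2)\ge2\ell-3\delta.$$

Let $A_1,A_2$ be the clusters of $y_1,y_2$, which may coincide, and let $z_1,z_2$ be their centers. By (b) we have $\Delta_q(z_i)\ge\Delta_q(y_i)-4\delta$. Hence

$$\Delta_q(z_1)+\Delta_q(z_2)\ge2\ell-11\delta\ge\ell\qquad\text{for every }q.$$

Moreover $c(z_1,z_2)\le4\ell+5\delta\le5\ell$, so (3) gives $w_{z_2}\ge e^{-10}w_{z_1}$. Averaging over $q$, we obtain

$$\sum_{i=1}^2\bigl(\psi_{t'}(A_i)-\psi_t(A_i)\bigr)\ge e^{-10}\ell.\tag{8}$$

Call a family of pairwise disjoint stars *sparse* if the edges can be partitioned into windows with the following two properties. Each star lies inside one window. Within each window, every cluster contains at most four heads and at most four tails of edges of these stars.

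Sum (8) over a sparse family of tail stars. The increase of one cluster's potential over one window is counted at most four times. By (7), the family has at most

$$4e^{10}\,U_\ell/\ell\tag{9}$$

members. Reversing the numbering of the cities exchanges heads and tails and maps FOLD to itself. Hence the same bound holds for sparse families of head stars.

*Step 4: Decomposition into stars.* For $0\le j\le\lambda$, the windows of *level* $j$ are the sets of edges numbered in $\{a2^j+1,\dots,(a+1)2^j\}$, for $a=0,1,\dots$. Initially all $\ell$-edges are *free*. We process the levels $j=1,\dots,\lambda$ in turn. In each window of level $j$, as long as three free edges form a tail star or a head star, we select this star, and its edges cease to be free.

After a window has been processed, every cluster contains at most two heads and at most two tails of its free edges. This is trivially true at level $0$. Before a window of level $j\ge1$ is processed, these numbers are therefore at most four. So the tail stars selected at level $j$ form a sparse family, and so do the head stars.

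Level $\lambda$ has a single window, so at most $2N$ edges remain free at the end. By (9), the number of $\ell$-edges is at most $2N+24e^{10}\lambda U_\ell/\ell$. Their total length is at most

$$64\,\mathrm{opt}+48e^{10}\lambda\,(32I_\ell+144\,\mathrm{opt}+n\eta).$$

Summing over the $\lambda$ scales and applying (4) gives $O(\log^2n)\cdot(\mathrm{opt}+n\eta)$, as claimed. A local optimum for FOLD or for TWISTED satisfies the hypothesis with $\eta=0$. □

**Proof of Theorem 3.** Let the identity be a local optimum for PYRAMID-CV.

*Step 1: Routes.* A *route* is an increasing sequence $r=(t_1,\dots,t_k)$ of edges. Think of a traveller who rides each of these edges from its head to its tail and walks in between. For cities $p,q$ put

$$\mathrm{ride}(r)=\sum_{i=1}^k d_{t_i},\qquad \mathrm{walk}(p,r,q)=c(p,t_1+1)+\sum_{i=1}^{k-1}c(t_i,t_{i+1}+1)+c(t_k,q).$$

For the empty route these values are $0$ and $c(p,q)$. We claim that if edge $t_0$ precedes all edges of $r$, then

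$$d_{t_0}+\mathrm{ride}(r)\le\mathrm{walk}(t_0+1,r,t_0).\tag{10}$$

This is trivial for the empty route. Otherwise, cut the cyclic shift $\langle t_0+1,\dots,n,1,\dots,t_0\rangle$ at the edges of $r$ into blocks $Q_0,\dots,Q_k$. The tour $Q_0\star Q_2\star\cdots\star Q_3^-\star Q_1^-$ is pyramidal with respect to this shift. It replaces the edges on the left side of (10) by those on the right side, so local optimality proves (10).

Now let $r'$ be a route whose first edge $t_0$ precedes all edges of $r$. For any cities $p,q$, the triangle inequality gives

$$\begin{aligned}\mathrm{walk}(t_0+1,r,t_0)&\le c(t_0+1,p)+\mathrm{walk}(p,r,q)+c(q,t_0),\\c(p,t_0+1)+c(t_0,q)&\le\mathrm{walk}(p,r',q)+\mathrm{ride}(r')-d_{t_0}.\end{aligned}$$

Together with (10) this yields

$$2d_{t_0}\le\mathrm{ride}(r')-\mathrm{ride}(r)+\mathrm{walk}(p,r,q)+\mathrm{walk}(p,r',q).\tag{11}$$

Let $m(x)$ be the number of edges of length at least $x$, and put

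$$\Phi(x)=\sum_t\min\{d_t,x\}=\int_0^x m(y)\,dy,\qquad K=\lceil3\log n\rceil+2.$$

In Steps 2 and 3 we prove that, whenever $\mathrm{opt}/n\le\ell\le\mathrm{opt}$ and $0<\delta\le\ell/8$,

$$m(\ell)\le\frac{4K\,\mathrm{opt}}{\delta}+\frac{5K\,\Phi(\delta)}{\ell}.\tag{12}$$

*Step 2: An auxiliary digraph.* There are $N\le2\,\mathrm{opt}/\delta$ $\delta$-clusters. Let $t_1<\dots<t_M$ now denote all edges of length at least $\delta$. Put $y_0=1$, $y_j=t_j+1$, and

$$\sigma_j=\delta+\sum_{y_{j-1}\le t<t_j}d_t.$$

Then $\sum_j\sigma_j\le\Phi(\delta)$. Also, the tail of edge $t_j$ is within distance $\sigma_j$ of every city in the cluster of $y_{j-1}$.

We say that index $j$ *starts* in the cluster of $y_j$ and *ends* in the cluster of $y_{j-1}$. If these clusters coincide, then $d_{t_j}\le\sigma_j$, and we discard $j$. At most $\Phi(\delta)/\ell$ discarded indices have $d_{t_j}\ge\ell$. The remaining indices are called *hops*. Every hop except the first ends in the cluster in which the preceding hop starts.

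The *successor* of hop $j$ is the first later hop that starts in the cluster in which $j$ ends. Suppose that two hops $j<j'$ end in the same cluster. The hop preceding $j'$ starts in that cluster, so it is not $j$. Hence $j$ has a successor, and this successor is smaller than $j'$. It follows that distinct hops have distinct successors, and that at most $N$ hops have none. The hops therefore split into at most $N$ successor sequences.

Call hop $j$ *long* if $d_{t_j}\ge\ell$, and let $m'$ be the number of long hops. We define a digraph on the long hops, with two kinds of arcs and with parallel arcs allowed.

- The *riding arc* from $j$ leads to the next long hop in its successor sequence. It *carries* the hops of that sequence from $j$ up to, but excluding, its target. Its cost is the sum of their values $\sigma_i$.
- The *waiting arc* from $j$ leads to the next long hop that starts in the same cluster as $j$. It carries nothing and has cost zero.

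Each kind of arc enters every node at most once, and fails to leave at most $N$ nodes. The total cost of all arcs is at most $\Phi(\delta)$.

Consider a directed path from $j$ to $j'$. The edges $t_i$ of the hops that it carries form a route $r$. List the carried hops and then $j'$. The first member of this list starts in the same cluster as $j$, and every other member starts where the previous one ends. Consequently,

$$\mathrm{walk}(y_j,r,y_{j'})\le\delta+\text{cost of the path}.\tag{13}$$

*Step 3: Counting paths.* Suppose that $m'\ge2KN+4K\Phi(\delta)/\ell$. Start at a uniformly random node and make $K$ moves. In each move a fair coin selects the riding or the waiting arc, and we stop if the selected arc does not exist.

By induction, the probability of having completed $i$ moves and being at a given node is at most $1/m'$. So we stop early with probability at most $KN/m'$. The expected cost is at most $K\Phi(\delta)/(2m')$, and by Markov's inequality the cost exceeds $\ell/4$ with probability at most $2K\Phi(\delta)/(\ell m')$. These two probabilities add up to at most $1/2$.

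Some node is therefore the origin of at least $2^{K-1}\ge2n^3$ paths with $K$ arcs and cost at most $\ell/4$. Every route has $\mathrm{ride}(r)\le n\cdot\mathrm{opt}/2\le n^2\ell/2$, so $\lfloor\mathrm{ride}(r)/\ell\rfloor$ takes at most $n^2$ values. Thus two of these paths have the same last node $j'$, and their rides differ by less than $\ell$.

Delete their common initial arcs. They now begin at a node $j$, one with the riding arc and the other with the waiting arc. The route $r'$ of the former begins with edge $t_j$, and the route $r$ of the latter contains only later edges. By (11) and (13),

$$2\ell\le2d_{t_j}<\ell+2(\delta+\ell/4)<2\ell,$$

a contradiction. Hence $m'<2KN+4K\Phi(\delta)/\ell$. Adding the discarded indices proves (12).

*Step 4: A recurrence.* Fix $\kappa\ge8$. For $\ell\le\mathrm{opt}/n$ we have $\Phi(\ell)\le\mathrm{opt}$. For $\mathrm{opt}/n\le\ell\le\mathrm{opt}$, apply (12) to $m(x)$ with $\delta=x/\kappa$ and integrate:

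$$\Phi(\ell)\le\mathrm{opt}+\int_{\mathrm{opt}/n}^{\ell}\frac{4K\kappa\,\mathrm{opt}+5K\,\Phi(x/\kappa)}{x}\,dx\le B\bigl(\kappa\,\mathrm{opt}+\Phi(\ell/\kappa)\bigr),$$

where $B=5K\ln n=O(\log^2n)$. Iterating from $\ell=\mathrm{opt}$ gives

$$\sum_t d_t=\Phi(\mathrm{opt})\le3\kappa\,B^{\lceil\log n/\log\kappa\rceil}\,\mathrm{opt}.$$

The choice $\log\kappa=3+\sqrt{\log n\log\log n}$ completes the proof. □

## B. Appendix: Proofs of the lower bounds

**Proof of Proposition 1.** Put the cities $i\equiv1,2\pmod4$ at one point, and the other cities at a second point at distance $1$. Then $\mathrm{opt}=2$, and the identity has length $n/2$. In every tour of ASSIGN the odd positions alternate between the two points, so its length is at least $n/2$. □

**Proof of Theorem 4.**

*Step 1: A forbidden configuration.* Call a tour *admissible* if it arises from a tour in TWISTED or PYRAMID-CV by deleting some (possibly no) cities. We claim:

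**(X)** An admissible tour does not contain four edges $\{u_i,u_i'\}$ with $u_1<u_2<u_3<u_4<u_1'<u_2'<u_3'<u_4'$.

By (T) and induction, pyramidal permutations are twisted, and deleting cities from a twisted sequence leaves a twisted sequence on the remaining cities. The configuration in (X) is invariant under cyclic shifts of the numbering. So it suffices to consider twisted sequences.

Suppose the configuration occurs, and mark its eight cities. Apply (T) repeatedly, each time passing to a part that has at least half of the current marked cities, until three or four marked cities remain. The resulting block is an interval of cities, and the tour visits it consecutively. An interval containing both $u_i$ and $u_i'$ has at least five marked cities. Hence at least three tour edges leave the block, which is impossible.

*Step 2: The instance.* For an integer $J\ge2$ put

$$Q=(48J^5)^2,\qquad\Lambda=Q^{J+1},\qquad\ell_j=Q^j,\qquad v_j=\ell_j/J\qquad(1\le j\le J).$$

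*Layer* $j$ consists of the cities $(j,x)$ with *positions* $x\in\{0,\ell_j,2\ell_j,\dots,\Lambda-\ell_j\}$. We number the cities lexicographically. The positions lie on a circle of circumference $\Lambda$, and $\|x\|$ denotes the distance from $x$ to the nearest multiple of $\Lambda$.

Let $v(i,j)=v_{\max\{i,j\}}$ for $i\ne j$, and let $v(i,i)=0$. Define

$$c\bigl((i,x),(j,y)\bigr)=\min\bigl\{\|x-y\|+v(i,j),\ \|x\|+\|y\|\bigr\}.$$

The first expression in the minimum is a metric. Together with $\|x\|\le\|x-y\|+\|y\|$, this gives the triangle inequality for $c$. The distance is always at least $\|x-y\|$, with equality inside a layer.

The identity goes around the circle once in each layer and has length $J\Lambda$. On the other hand, we may go around layer $1$ and visit every other city $(j,x)$ by a round trip from $(1,x)$. This shows

$$\mathrm{opt}\le\Lambda+\sum_{j=2}^J\frac{\Lambda}{\ell_j}\cdot2v_j\le3\Lambda.$$

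There are at most $2Q^J=2^{O(J\log J)}$ cities. Given $n$, choose the largest $J$ with $2Q^J\le n$, so that $J=\Omega(\log n/\log\log n)$. Append copies of the last city until there are $n$ cities. This changes neither $\mathrm{opt}$ nor the length of the identity.

Deleting cities never lengthens a tour, and FOLD is contained in TWISTED. It therefore suffices to prove the following statement, which we do by induction on $k$:

*For $1\le k\le J$, every admissible tour on the layers $1,\dots,k$ has length at least $k\Lambda$.*

A closed walk on the circle through all positions of layer $k$ has length at least $\Lambda$. Indeed, it either covers the circle or covers an arc of length $\Lambda-\ell_k$ twice. This settles $k=1$.

Let $k\ge2$, and suppose that $\tau$ is an admissible tour on the layers $1,\dots,k$ of length less than $k\Lambda$. Call an edge of $\tau$ *mixed* if it joins different layers. Removing the mixed edges splits $\tau$ into paths, which we call *runs*.

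*Step 3: A mixed edge pays $v_k$.* Suppose that every mixed edge touching layer $k$ has length $\|x\|+\|y\|$, where $x,y$ are the positions of its ends. Delete layer $k$ from $\tau$. A run whose outer neighbors have positions $y,y'$ is replaced by an edge of length at most $\|y\|+\|y'\|$. The saving is at least the length of the closed walk that leads from position $0$ through the positions of the run and back to $0$.

Together these walks form a closed walk through all positions of layer $k$. So we save at least $\Lambda$, contrary to the induction hypothesis. Hence some mixed edge has length $\|x-y\|+v_k$.

*Step 4: There are few runs.* Let $a_i$ be the number of runs in layer $i$, and put

$$S=\sum_{i\le k}a_i\ell_i,\qquad S'=\sum_{i<k}a_i\ell_i.$$

Layer $i$ contains $\Lambda/\ell_i-a_i$ edges of $\tau$, each of length at least $\ell_i$. The mixed edges therefore have total length less than $S$. We claim that

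$$a_i^2\ell_i\le48JS\qquad(1\le i\le k).\tag{14}$$

Fix a layer $j\ne i$ and an integer $r\ge1$. Consider the cities $(i,x)$ that have a tour neighbor $(j,y)$ with $\|x-y\|\le r\ell_i$. At most $2r+1$ of them satisfy $\|x\|\le r\ell_i$. For all the others, $|x-y|\le r\ell_i$ holds as an inequality between real numbers.

If there were more than $3(2r+1)$ such other cities, we could choose four of them whose positions are pairwise more than $2r\ell_i$ apart. Their neighbors in layer $j$ would be distinct and would appear in the same order, contradicting (X). So we have considered at most $4(2r+1)\le12r$ cities. Summing over $j$, at most $24Jr$ mixed edges of length at most $r\ell_i$ touch layer $i$.

If $a_i<24J$, then (14) follows from $a_i\ell_i\le S$. Otherwise take $r=\lfloor a_i/(24J)\rfloor\ge a_i/(48J)$. At least $a_i$ of the $2a_i$ mixed edges touching layer $i$ are then longer than $r\ell_i$. Hence $a_ir\ell_i\le S$, which proves (14).

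Apply (14) to an index $i$ that maximizes $a_i\ell_i$. Since $S\le Ja_i\ell_i$, we get $a_i\le48J^2$ for this index, and hence $S\le48J^3\ell_k$. For every $i<k$, inequality (14) now gives

$$(a_i\ell_i)^2\le48JS\ell_i\le\frac{48^2J^4\ell_k^2}{Q}=\frac{\ell_k^2}{J^6}.$$

Therefore

$$kS'\le\ell_k/J=v_k\qquad\text{and}\qquad(k+1)S\le96J^4\ell_k\le\Lambda.\tag{15}$$

*Step 5: Parity.* Replace every edge of $\tau$ by a shortest arc between the positions of its ends. By Step 3, this gives a closed walk on the circle of length

$$W<k\Lambda-v_k.\tag{16}$$

For a point $\theta$ that is not a position, let $\chi(\theta)$ be the number of times the walk passes over $\theta$. Then $W=\int\chi(\theta)\,d\theta$. Since the walk is closed, the parity of $\chi(\theta)$ does not depend on $\theta$.

The positions of layer $i$ divide the circle into arcs of length $\ell_i$. Each run of this layer covers a connected set, and every position of the layer belongs to a run. Hence the runs of layer $i$ cover all but at most $a_i$ of these arcs. It follows that $\chi\ge k$ outside a set of measure $S$, and that $\chi\ge k-1$ outside a set of measure $S'$.

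If $\chi$ has the parity of $k$, then (15) gives

$$W\ge k(\Lambda-S')\ge k\Lambda-v_k.$$

If $\chi$ has the other parity, then (15) gives

$$W\ge(k+1)(\Lambda-S)\ge k\Lambda.$$

Both cases contradict (16). This completes the induction, so the identity is a local optimum of length at least $(J/3)\cdot\mathrm{opt}$. □
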